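\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmax}{\rho^{\max}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\gall}{\gamma^*}
\newcommand{\gco}{\gamma^*_{\mathrm{coop}}}
\DeclareMathOperator{\cl}{cl}

\title{Cooperative Routing Can Lose a Linear Factor of Resilience in Dynamical Networks with Spill-Back Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Overview}
In the dynamical networks of Como, Savla, Acemoglu, Dahleh and Frazzoli~\cite{source}, a constant inflow crosses an acyclic graph from one origin to one destination. Every node splits its traffic according to the densities on its outgoing links. Links have finite storage, so congestion can spill back and make nodes fail one after another. The routing policies are required to be \emph{cooperative}: more congestion on one link never lowers the share sent to another. This requirement comes from the theory with unbounded storage~\cite{partI,partII}, where it costs nothing, since no distributed policy is more resilient than a cooperative one. With finite storage, however, a spill-back tells the nodes upstream that something has failed, and an example in~\cite{source} shows that this information can raise the margin of resilience. We ask how much of this benefit is lost by insisting on cooperative routing.

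We call the ratio between the best margin of a distributed policy and the best margin of a cooperative one the \emph{price of cooperation}. Both margins are optimized over the initial equilibrium as well. We show that the worst-case price over networks with $n$ non-destination nodes is $\Theta(n)$. The upper bound holds because, on every network, some cooperative policy retains essentially a fraction $1/n$ of the min-cut residual capacity. The lower bound is attained on heavily loaded networks of depth three, which are built from expander graphs and are not tree-like. There, every cooperative policy is defeated by perturbing a single link by about $5/n$ of the residual capacity. A policy that is non-cooperative at the origin alone withstands all perturbations up to a small fraction of the residual capacity that does not depend on $n$.

The closest earlier results either prove that a form of cooperativity is optimal, or assume it. With unbounded storage, the strong resilience of any distributed policy is at most the minimal node residual capacity, and cooperative policies attain this value~\cite{partII}. With finite storage, monotone policies attain the min-cut bound if the nodes may also hold back their incoming flow~\cite{CLS}, which the present model does not allow. In the discrete-time cascade model of~\cite{SCD}, the analogous property of link monotonicity is part of the definition of a policy, and the optimality results there are relative to that class. We know of no earlier example in which giving up cooperativity improves the optimal margin of resilience.

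Our non-cooperative policy builds a firebreak around the failures that it detects. This idea is familiar from the firefighter problem~\cite{firefighter}, from cascade control by intentional removals~\cite{Motter}, and from the selective capacity reductions of~\cite{YRD}. Here it has to be carried out by a memoryless splitting rule, which observes neither the perturbation nor the links where the cascade starts.

\section{Model formulation}
We use the model of~\cite{source}. The topology is an acyclic directed multigraph $(\mc V,\mc E)$ with $\mc V=\{0,1,\ldots,n\}$, in which every node lies on a path from the origin $0$ to the destination $n$. A link $e$ has tail $\sigma(e)$ and head $\tau(e)>\sigma(e)$. The links leaving and entering $v$ form the sets $\mc E_v^+$ and $\mc E_v^-$. Link $e$ has a density $\rho_e\in[0,\rmax_e]$, with $0<\rmax_e<\infty$, and a flow function $\mu_e$. The latter is continuously differentiable and strictly increasing on $[0,\rmax_e)$, vanishes at $0$ and at $\rmax_e$, and has a finite flow capacity $\fmax_e:=\lim_{x\uparrow\rmax_e}\mu_e(x)$. Let $\mc C$ be the min-cut capacity. We assume that the inflow satisfies $0<\lambda_0<\mc C$, and write
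$$\Delta:=\mc C-\lambda_0$$
for the \emph{residual capacity}.

Let $\Gamma:=\times_{e\in\mc E}[0,\rmax_e)$ and $\Gamma_v:=\times_{e\in\mc E_v^+}[0,\rmax_e)$, and let $\rho^v$ be the restriction of $\rho$ to $\mc E_v^+$. A \emph{distributed routing policy} $\mc G$ consists of a continuously differentiable map $G^v$ from $\Gamma_v$ to the probability vectors over $\mc E_v^+$, for each $v<n$, with the following property.
\begin{description}
\item[(a)] For each nonempty $\mc J\subsetneq\mc E_v^+$ there is a continuously differentiable map $G^{\mc J}$, from $\times_{j\in\mc J}[0,\rmax_j)$ to the probability vectors supported on $\mc J$, such that $G^v(x)\to G^{\mc J}(y)$ whenever $x_e\to\rmax_e$ for $e\notin\mc J$ and $x_j\to y_j<\rmax_j$ for $j\in\mc J$.
\end{description}
Thus $G^v$ extends continuously to all points of $\cl(\Gamma_v)$ except the one where every link is full, and it sends nothing to a full link. The policy is \emph{cooperative} if in addition
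\begin{description}
\item[(b)] $\partial G^v_j(x)/\partial x_e\ge0$ for all $v<n$, all $x\in\Gamma_v$ and all distinct $j,e\in\mc E_v^+$.
\end{description}
The cooperative policies are exactly the locally responsive policies of~\cite{source}.

A link is \emph{jammed} if $\rho_e=\rmax_e$. A node $v<n$ has \emph{failed} if all its outgoing links are jammed, and is \emph{active} otherwise. The destination is always active. Let $\chi_v$ be the indicator that $v$ is active, and put $\lambda_v:=\sum_{e\in\mc E_v^-}\mu_e(\rho_e)$ for $v>0$. The dynamics are
\begin{equation}\label{dyn}
\frac{\de}{\de t}\rho_e=\fin_e-\fout_e,\qquad
\fin_e:=\chi_{\sigma(e)}\lambda_{\sigma(e)}G_e^{\sigma(e)}(\rho^{\sigma(e)}),\qquad
\fout_e:=\chi_{\tau(e)}\mu_e(\rho_e).
\end{equation}
A solution is a Lipschitz function that satisfies \eqref{dyn} almost everywhere and along which, as in~\cite{source}, jammed links stay jammed. Our arguments apply to every solution. The network is \emph{transferring} if $\frac1t\int_0^t\lambda_n(s)\,\de s\to\lambda_0$. The total mass $\sum_e\rho_e$ is bounded and has derivative $\chi_0\lambda_0-\lambda_n$. Hence the network is transferring if and only if the origin never fails.

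An \emph{equilibrium} is a point $\rho^\circ\in\Gamma$ at which the right-hand side of \eqref{dyn} vanishes. Its link flows and node inflows are denoted by $f_e^\circ$ and $\lambda_v^\circ$. An \emph{admissible perturbation} replaces each $\mu_e$ by a flow function $\tilde\mu_e\le\mu_e$ on the same interval, and leaves the policy unchanged. Its magnitude is $\|\delta\|_1=\sum_e\delta_e$, where $\delta_e:=\sup(\mu_e-\tilde\mu_e)$. The \emph{margin of resilience} $\gamma(\mc G,\rho^\circ)$ is the infimum of the magnitudes of those admissible perturbations under which the network, started at $\rho^\circ$, is not transferring.

The two quantities that we compare are
$$\gall:=\sup_{\mc G\text{ distributed}}\ \sup_{\rho^\circ}\ \gamma(\mc G,\rho^\circ),\qquad
\gco:=\sup_{\mc G\text{ cooperative}}\ \sup_{\rho^\circ}\ \gamma(\mc G,\rho^\circ),$$
where $\rho^\circ$ ranges over the equilibria of the unperturbed network under $\mc G$. The \emph{price of cooperation} is $\gall/\gco$. Policies of both kinds make the same observations, and both may be designed with full knowledge of the unperturbed network.

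\section{Results}
\textbf{(A)} We begin with a guarantee for cooperative routing on arbitrary acyclic topologies.

\begin{theorem}[Upper bound on the price of cooperation]\label{thm:upper}
For every network as in Section~II,
$$\frac{\Delta}{n}\le\gco\le\gall\le\Delta .$$
In particular, the price of cooperation is at most $n$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The policy constructed there reserves nearly $\Delta/n$ of spare capacity at each node that it uses, and prevents every failure. It therefore draws no benefit from spill-backs.

\medskip
\textbf{(B)} We next describe networks on which no cooperative policy does much better than this. Let $H=(\mc W,\mc A)$ be a simple $3$-regular graph with $N$ vertices. The network $\mc N(H)$ has an origin, a destination, one node for each edge $a\in\mc A$, and one node for each vertex $w\in\mc W$. It has three types of links:
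\begin{itemize}
\item an \emph{entry link} of flow capacity $2$ from the origin to each edge $a$;
\item a \emph{cross link} of flow capacity $3$ from each edge $a$ to each of its two ends;
\item an \emph{exit link} of flow capacity $3$ from each vertex $w$ to the destination.
\end{itemize}
Links of the same type have the same flow function. The shapes of these three functions and their density capacities are arbitrary. We have $n=1+5N/2$. Also $\mc C=3N$, because the entry and exit links are all saturated when each cross link carries one unit. We take
$$\lambda_0=(1-\eps)\,\mc C,\qquad\text{so that}\qquad\Delta=3\eps N .$$

For $\mc D\subseteq\mc W$, let $\partial\mc D$ be the set of edges with exactly one end in $\mc D$. We call $H$ an \emph{expander} if $|\partial\mc D|\ge|\mc D|/6$ whenever $|\mc D|\le N/2$. By a theorem of Bollob\'as~\cite{Bollobas}, a uniformly random $3$-regular graph has this property with probability tending to one, so expanders exist for all large even $N$.

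\begin{theorem}[Separation]\label{thm:sep}
Fix $0<\eps\le1/200$ and the three flow functions. There is a constant $\kappa\in(0,1)$, independent of $H$ and $N$, such that the following hold on $\mc N(H)$ with inflow $(1-\eps)\mc C$.
\begin{enumerate}
\item[(i)] If $H$ is an expander, then
$$\gco\le6\eps=\frac{5\Delta}{n-1}.$$
The bound holds even if only one exit link may be perturbed.
\item[(ii)] For every $H$, there is a distributed policy $\mc G$ that satisfies (b) at all nodes but the origin and has an equilibrium $\rho^\circ$ with
$$\gamma(\mc G,\rho^\circ)\ge\kappa\Delta .$$
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:coop} and~\ref{app:fire}. The mechanism is as follows. When a vertex fails, its three edges pass their whole load to their other ends, which may then fail in turn. To stop this cascade, the origin should send less flow to the healthy edges ahead of it. Property (b) forbids this reaction. A cooperative policy must therefore place its firebreaks in advance, and the spare capacity does not suffice to cut an expander into small pieces.

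Without (b), the origin can wait until a spill-back reaches an entry link, and then throttle the entry links near it in $H$. The cascade moves at bounded speed and the spill-back arrives within a bounded time. So a firebreak of bounded size suffices, and the spare capacity pays for a number of firebreaks proportional to $N$.

Theorem~\ref{thm:sep} also measures the benefit of spill-backs observed in~\cite{source}. The benchmark used there is the minimal node residual capacity $\min_v\sum_{e\in\mc E_v^+}(\fmax_e-f_e^\circ)$, whose largest possible value on $\mc N(H)$ is $3\eps$. For expanders $H$, cooperative routing exceeds this benchmark by a factor of at most $2$, whereas distributed routing exceeds it by a factor of at least $\kappa N$.

\medskip
\textbf{(C)} Together, the two theorems determine the order of the worst case.

\begin{corollary}\label{cor}
The supremum of the price of cooperation over all networks with at most $n$ non-destination nodes is $\Theta(n)$. Moreover, there are networks with $n\to\infty$ and $O(n)$ links on which a distributed policy has margin exactly $\mc C-\lambda_0$, while $\gco=O\big((\mc C-\lambda_0)/n\big)$.
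\end{corollary}

\begin{proof}
For expanders $H$, the price on $\mc N(H)$ is at least $\kappa(n-1)/5$. With Theorem~\ref{thm:upper}, this gives the first claim.

For the second, join a new origin to the old origin of $\mc N(H)$ by one link of flow capacity $\lambda_0+\kappa\Delta$. The new residual capacity is $\Delta'=\kappa\Delta=3\kappa\eps N$. Under the perturbations in Theorem~\ref{thm:sep}(i), the new link stays at equilibrium until the old origin fails. So the bound $\gco\le6\eps=2\Delta'/(\kappa N)$ still holds.

Now take any perturbation of magnitude less than $\Delta'$. The new link keeps a flow capacity larger than $\lambda_0$. While the old origin is active, its density is nondecreasing and does not pass the value at which its outflow equals $\lambda_0$. Its outflow therefore stays in $[\lambda_0-\Delta',\lambda_0]\subseteq[\lambda_0/2,\lambda_0]$. Appendix~\ref{app:fire} proves Theorem~\ref{thm:sep}(ii) for any time-varying inflow in this range, so neither origin fails. The margin is thus at least $\Delta'$, and equality follows from Theorem~\ref{thm:upper}.
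\end{proof}

\section{Conclusion}
Cooperative routing is optimal when storage is unbounded, but under spill-back cascades it can lose a factor linear in the number of nodes, and no more. Our examples have load ratio $\lambda_0/\mc C\ge0.995$, an origin of large degree, and paths that merge before the destination. The constant $\kappa$ is very small, and we have not optimized it. We do not know the worst-case price of cooperation under light load or on tree-like topologies, or whether link monotonicity has a similar price in the discrete-time model of~\cite{SCD}.

\appendices

\section{Two lemmas}\label{app:lemmas}
In all the appendices, $\rho(t)$, $\lambda_v(t)$, $\fin_e(t)$ and $\fout_e(t)$ refer to a solution of the perturbed network, started at an equilibrium $\rho^\circ$ of the unperturbed one.

\begin{lemma}\label{lem:link}
Under any distributed policy, the following hold for every link $e$ and every $c\ge0$.
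\begin{enumerate}
\item[(i)] If $f_e^\circ\le c$ and $\fin_e\le c$ on $[0,t]$, then $\fout_e(t)\le c$.
\item[(ii)] If $\fin_e\le c$ on $[s,t]$ and $t-s\ge6\rmax_e$, then $\fout_e(t)\le c+1/6$.
\item[(iii)] If $\sigma(e)$ and $\tau(e)$ are active at time $t$, then $e$ is not jammed at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\fin_e\le c$ on $[s,t]$ and $\fout_e(t)>c$. Then, up to time $t$, the link is not jammed and its head is active, so $\fout_e=\tilde\mu_e(\rho_e)$ is continuous. On any subinterval of $[s,t]$ where $\fout_e>c$, both $\rho_e$ and $\fout_e$ decrease. Going backward from $t$, we obtain $\fout_e\ge\fout_e(t)$ on all of $[s,t]$. Since $\fout_e(0)\le f_e^\circ$, this proves (i). It also gives $(t-s)(\fout_e(t)-c)\le\rho_e(s)-\rho_e(t)\le\rmax_e$, which proves (ii).

For (iii), suppose that $e$ first jams at time $t'\le t$. As time increases to $t'$, property (a) gives $\fin_e\to0$, while $\fout_e$ tends to the perturbed flow capacity, which is positive. So $\rho_e$ decreases just before $t'$, a contradiction.
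\end{proof}

The second lemma is the usual comparison principle for cooperative systems. We include the $l_1$ proof, in the manner of~\cite{partI,CLS}, because it remains valid when some links are jammed.

\begin{lemma}\label{lem:comp}
Let the policy be cooperative, and let $v<n$ be active on $[0,t]$. Let $x\in\Gamma_v$ and $\lambda\ge0$ satisfy $\lambda G_e^v(x)=\tilde\mu_e(x_e)$ for all $e\in\mc E_v^+$.
\begin{enumerate}
\item[(i)] If $\rho^v(0)\ge x$ and $\lambda_v\ge\lambda$ on $[0,t]$, then $\rho^v\ge x$ on $[0,t]$.
\item[(ii)] If $\rho^v(0)\le x$, $\lambda_v\le\lambda$ on $[0,t]$, and no link of the network is jammed at time $t$, then $\rho^v\le x$ on $[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_{\mc S}:=\sum_{e\in\mc S}G^v_e$. We first note that
\begin{equation}\label{order}
y\ge x\text{ on }\mc S\quad\text{and}\quad y\le x\text{ off }\mc S\qquad\Longrightarrow\qquad G_{\mc S}(y)\le G_{\mc S}(x).
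\end{equation}
Indeed, pass from $x$ to $y$ by first raising the coordinates in $\mc S$ and then lowering the others. By (b), extended to the boundary by continuity, the first move does not decrease $1-G_{\mc S}$, and the second does not increase $G_{\mc S}$.

For (i), let $\mc S$ be the set of $e\in\mc E_v^+$ with $\rho_e<x_e$ at the current time. On $\mc S$ we have $\fout_e\le\tilde\mu_e(x_e)$. Applying \eqref{order} to the complement of $\mc S$ gives $G_{\mc S}(\rho^v)\ge G_{\mc S}(x)$. Hence, almost everywhere,
$$\frac{\de}{\de t}\sum_{e\in\mc E_v^+}(x_e-\rho_e)_+=\sum_{e\in\mc S}(\fout_e-\fin_e)\le\lambda G_{\mc S}(x)-\lambda_vG_{\mc S}(\rho^v)\le0 .$$
For (ii), let $\mc S$ be the set where $\rho_e>x_e$. There $\fout_e\ge\tilde\mu_e(x_e)$, so the derivative of $\sum_e(\rho_e-x_e)_+$ is at most $\lambda_vG_{\mc S}(\rho^v)-\lambda G_{\mc S}(x)\le0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
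The bound $\gall\le\Delta$ is the standard cut bound. Let $\mc U\ni0$ be a minimum cut, and multiply the flow functions of the links leaving $\mc U$ by $\alpha\in(0,\lambda_0/\mc C)$. While the origin is active, the mass on the links with tail in $\mc U$ grows at rate at least $\lambda_0-\alpha\mc C>0$. So the origin fails. The magnitude $(1-\alpha)\mc C$ can be taken arbitrarily close to $\Delta$.

It remains to find, for each $0<r<\Delta/n$, a cooperative policy with margin at least $r$.

\emph{Step 1: the equilibrium.} As long as some non-destination node has remaining outgoing flow capacity at most $r$, delete it together with its links. By path decomposition, each deletion lowers the maximum flow by at most $r$. Since $\mc C-nr>\lambda_0$, the origin is never deleted. Let $(\mc V',\mc E')$ be what remains, and put $\mc E'_v:=\mc E'\cap\mc E_v^+$.

Take a maximum flow in $(\mc V',\mc E')$. For each $v\in\mc V'\setminus\{n\}$ in turn, remove $r$ units from the paths through $v$, or all of their flow if they carry less. The resulting flow has value at least $\mc C-nr>\lambda_0$. Scale it down to a flow $f^\circ$ of value $\lambda_0$, extended by zero off $\mc E'$. Then $f_e^\circ<\fmax_e$ for all $e$, and $\lambda_v^\circ+r<\sum_{e\in\mc E'_v}\fmax_e$ for all $v\in\mc V'\setminus\{n\}$. Define $\rho^\circ\in\Gamma$ by $\mu(\rho^\circ)=f^\circ$, and choose $\theta_e\in(\rho_e^\circ,\rmax_e)$ with
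\begin{equation}\label{theta}
\sum_{e\in\mc E_v'}\mu_e(\theta_e)>\lambda_v^\circ+r,\qquad v\in\mc V'\setminus\{n\}.
\end{equation}

\emph{Step 2: the policy.} Let $h_e$ be a smooth nondecreasing function on $[0,\rmax_e)$ that vanishes on $[0,\theta_e]$ and tends to infinity at $\rmax_e$. For each $v<n$, take a probability vector $\pi$ on $\mc E_v^+$ with $\lambda_v^\circ\pi_e=f_e^\circ$, supported on $\mc E'_v$ if $v\in\mc V'$. Draw a link $J$ with law $\pi$. Independently, draw i.i.d.\ variables $U_e$ with a smooth density supported in $[0,1]$. Put
$$\zeta_e:=\begin{cases}U_e&\text{if }e=J,\\U_e+1&\text{if }e\in\mc E'_v\setminus\{J\},\\U_e+2&\text{otherwise.}\end{cases}$$
Let $G_e^v(x)$ be the probability that $e$ minimizes the score $h_j(x_j)+\zeta_j$ over $j\in\mc E_v^+$.

The vector $\zeta$ has a smooth compactly supported density, so ties have probability zero and $G^v$ is smooth. Raising $x_e$ raises only the score of $e$, which gives (b). Since $\zeta$ is bounded, (a) holds, with $G^{\mc J}$ given by minimizing over $\mc J$. At the densities $\rho^\circ$ the link $J$ wins, so $\rho^\circ$ is an equilibrium. Finally, if $x_j\le\theta_j$ for some $j\in\mc E'_v$, then the score of $j$ is at most $2$, and so
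\begin{equation}\label{zero}
G^v_e(x)=0\qquad\text{whenever }e\notin\mc E'_v\text{ or }h_e(x_e)\ge2 .
\end{equation}

\emph{Step 3: a barrier.} This step adapts the diffusivity argument of~\cite{partII}. Let $\|\delta\|_1\le r$. For $v\in\mc V'\setminus\{n\}$, in increasing order, we construct a point $x^v=(x_e)_{e\in\mc E_v^+}\in\Gamma_v$ with $x_e\ge\rho_e^\circ$, and numbers $u_e\ge0$ for $e\in\mc E'_v$. With
$$\bar\lambda_v:=\lambda_v^\circ+\sum_{e\in\mc E'\cap\mc E_v^-}u_e,$$
they will satisfy $\bar\lambda_vG^v_e(x^v)=\tilde\mu_e(x_e)$ for all $e\in\mc E_v^+$, as well as
\begin{equation}\label{balance}
\sum_{e\in\mc E'_v}u_e=\sum_{e\in\mc E'\cap\mc E_v^-}u_e+\sum_{e\in\mc E'_v}\delta_e .
\end{equation}
Suppose that this has been done for the nodes before $v$. Summing \eqref{balance} over those nodes gives $\bar\lambda_v-\lambda_v^\circ\le\sum_{e:\sigma(e)<v}\delta_e$. By \eqref{theta}, therefore,
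\begin{equation}\label{room}
\sum_{e\in\mc E'_v}\tilde\mu_e(\theta_e)>\bar\lambda_v .
\end{equation}
Let $\mc K$ be the set of those $y\in\Gamma_v$ that vanish off $\mc E'_v$ and satisfy $y_e\ge\rho_e^\circ$ and $\bar\lambda_vG_e^v(y)\ge\tilde\mu_e(y_e)$ for all $e\in\mc E_v^+$. It contains the restriction of $\rho^\circ$. Every $y\in\mc K$ has $\sum_e\tilde\mu_e(y_e)\le\bar\lambda_v$, so \eqref{room} gives $y_j<\theta_j$ for some $j\in\mc E'_v$. Then \eqref{zero} forces $h_e(y_e)<2$ for all $e$. Hence $\mc K$ is compact.

Let $x^v$ maximize the sum of the coordinates over $\mc K$. If $\bar\lambda_vG_e^v(x^v)>\tilde\mu_e(x_e)$ for some $e\in\mc E'_v$, then by (b) we could raise $x_e$ slightly and stay in $\mc K$. So equality holds on $\mc E'_v$. Off $\mc E'_v$ both sides vanish, by \eqref{zero}. The numbers $u_e:=\tilde\mu_e(x_e)+\delta_e-f_e^\circ$ are nonnegative because $x_e\ge\rho_e^\circ$, and they satisfy \eqref{balance}. This completes the construction.

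For $v\notin\mc V'$, put $x^v=0$ and $\bar\lambda_v=0$. We now have $\rho^\circ\le x\in\Gamma$, $\bar\lambda_0=\lambda_0$, and $\sum_{e\in\mc E_v^-}\tilde\mu_e(x_e)\le\bar\lambda_v$ for $0<v<n$. Lemma~\ref{lem:comp}(ii), applied to $v=0,1,\ldots,n-1$ in turn, shows that $\rho(t)\le x$ as long as no link is jammed. Since $x\in\Gamma$, no link ever jams. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sep}(i)}\label{app:coop}
Fix a cooperative policy and an equilibrium. Let $f_a^\circ<2$ be the flow on the entry link of the edge $a$, and let $f^\circ_{aw}$ be the flow on the cross link from $a$ to $w$. The \emph{slack} of a vertex is
$$s_w:=3-\sum_{a\ni w}f_{aw}^\circ>0,\qquad\text{and}\qquad\sum_{w\in\mc W}s_w=\Delta=3\eps N .$$
For an edge $a=\{w',w\}$, draw an arrow $w'\to w$ if $f^\circ_{aw'}>s_w$. The arrow means that $w$ cannot take over the flow that $a$ sends to $w'$. Call a set of vertices \emph{closed} if no arrow leaves it. Unions of closed sets are closed. Let $\mc D(w)$ be the smallest closed set containing $w$.

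\emph{Step 1: closed sets have small boundary.} Let $\mc D$ be closed. It contains $(3|\mc D|-|\partial\mc D|)/2$ edges, each of which brings it a flow of at most $2$. An edge $\{w',w\}$ with $w'\in\mc D$ and $w\notin\mc D$ brings it at most $s_w$. Hence
$$3|\mc D|-\sum_{w\in\mc D}s_w\le3|\mc D|-|\partial\mc D|+3\sum_{w\notin\mc D}s_w ,$$
and so $|\partial\mc D|\le3\Delta=9\eps N$.

\emph{Step 2: some vertex $w_0$ has $s_{w_0}\le6\eps$ and $|\mc D(w_0)|>\eps N$.} The mean slack is $3\eps$, so at least $N/2$ vertices have slack at most $6\eps$. Suppose that all of them have $|\mc D(w)|\le\eps N$. Unite these sets one at a time, and stop when the union $\mc D$ first has at least $N/3$ elements. Then $\mc D$ is closed and $N/3\le|\mc D|\le N/2$. Expansion and Step~1 give $N/18\le9\eps N$, which contradicts $\eps\le1/200$.

\emph{Step 3: failures follow the arrows.} Multiply the flow function of the exit link of $w_0$ by $\alpha>0$, where $3\alpha<3-s_{w_0}$. The magnitude $3(1-\alpha)$ can be taken arbitrarily close to $s_{w_0}\le6\eps$. It thus suffices to show that the origin fails. Suppose that it does not. By Lemma~\ref{lem:comp}(i), the densities on the entry links never fall below their equilibrium values.

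Let $w$ be a vertex that never fails, and let $a=\{w,w'\}$ be an edge at $w$. The cross link from $a$ to $w$ has inflow at most $2$, and hence outflow at most $2$ by Lemma~\ref{lem:link}(i). Its head is active and its flow capacity is $3$, so its density stays bounded away from the maximum. Therefore $a$ never fails. By Lemma~\ref{lem:link}(iii), the entry link of $a$ never jams, and so $\lambda_a(t)\ge f_a^\circ$ for all $t$. Lemma~\ref{lem:comp}(i), applied at $a$, now gives
$$\fout_{aw}(t)\ge f_{aw}^\circ\qquad\text{for all }t\ge0 .$$
If $w'$ fails at some time, then $\fout_{aw'}=0$ afterwards. Since the two cross links of $a$ hold a bounded mass, in that case
$$\liminf_{t\to\infty}\frac1t\int_0^t\fout_{aw}(s)\,\de s\ge f_a^\circ=f^\circ_{aw}+f^\circ_{aw'} .$$
So the long-run average inflow of $w$ is at least $3-s_w$, and it is at least $3-s_w+f^\circ_{aw'}$ if $w'$ fails. As $w$ never fails, this average cannot exceed the perturbed flow capacity of its exit link. It follows that $w\ne w_0$, and that no arrow leads to $w$ from a vertex that fails.

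The vertices that fail therefore form a closed set containing $w_0$. By Step~2 there are more than $\eps N$ of them. The remaining exit links have total flow capacity less than $3(1-\eps)N=\lambda_0$. So the network is not transferring, although its origin never fails. This is a contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sep}(ii)}\label{app:fire}
We index an entry link by its edge $a\in\mc A$, and put $M:=|\mc A|=3N/2$ and $p:=1-\eps/2$. For every link $e$, define $\theta_e\in(0,\rmax_e)$ by $\mu_e(\theta_e)=\fmax_e-\eps/2$, and let $\theta'_e:=(\theta_e+\rmax_e)/2$. Let $B$ be the larger of the density capacities of the entry and cross links. Let $\eta:=(\rmax_e-\theta_e)/6$, where $e$ is an exit link. Set
$$k:=\lfloor27B/\eta\rfloor+1,\qquad\kappa:=\frac{\eps}{576\cdot4^k}.$$
These constants do not depend on $H$. All distances below are measured in $H$. Two edges, possibly equal, are \emph{near} each other if an end of one is within distance $k$ of an end of the other.

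\emph{The policy.} Take smooth nonincreasing functions $\varphi_e,\psi_e:[0,\rmax_e]\to[0,1]$ as follows. The function $\varphi_e$ equals $1$ on $[0,\theta_e]$ and $0$ on $[\theta'_e,\rmax_e]$. The function $\psi_e$ equals $1$ on $[0,\theta_e']$ and vanishes exactly at $\rmax_e$. Each edge node splits its inflow between its two cross links in proportion to $\psi_e(\rho_e)$. This rule satisfies (a) and (b). Each vertex has only one outgoing link. The origin uses
$$G_b^0:=\frac{\omega_b}{Z},\qquad
\omega_b:=\psi_b(\rho_b)\Big(\frac14+\frac34\prod_{a\text{ near }b}\varphi_a(\rho_a)\Big),\qquad
Z:=\sum_{b\in\mc A}\omega_b .$$
The weights $\omega_b\in[0,1]$ are smooth on $\cl(\Gamma_0)$, and $\omega_b=0$ exactly when the entry link $b$ is jammed. Hence (a) holds. The flows $2(1-\eps)$, $1-\eps$ and $3(1-\eps)$ on the entry, cross and exit links correspond to densities below $\theta_e$, where all splits are even. They therefore define an equilibrium $\rho^\circ$.

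\emph{Setup.} Fix a perturbation with $\|\delta\|_1<\kappa\Delta$. For use in Corollary~\ref{cor}, we allow the inflow at the origin to vary over time in $[\lambda_0/2,\lambda_0]$. Call a link \emph{intact} if $\delta_e\le\eps/4$. Since $\fmax_e\ge2$, an intact link satisfies
\begin{equation}\label{intact}
\tilde\mu_e(\theta_e)\ge\fmax_e-3\eps/4>p\fmax_e .
\end{equation}
Call a vertex \emph{damaged} if its exit link, or some link entering or leaving one of its three edge nodes, is not intact. Each link damages at most two vertices, so at most $8\|\delta\|_1/\eps$ vertices are damaged.

The function $Z(t)$ is continuous, with $Z(0)=M$, and the origin is active whenever $Z>0$. We show that $Z$ never reaches $pM$. Suppose that it first does so at time $t^*$. From here on, all times lie in $[0,t^*]$.

Since $Z\ge pM$ and $1-\eps\le p^2$, each entry link has
\begin{equation}\label{entry}
\fin_b\le\frac{2(1-\eps)}{p}\,\omega_b\le2p\,\omega_b .
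\end{equation}
By Lemma~\ref{lem:link}(i), all entry links, and then all cross links, have outflow at most $2p$. In particular, each exit link has inflow at most $6$. Comparing with \eqref{intact}, we also obtain:
\begin{equation}\label{quiet}
\text{an intact entry or cross link has }\rho_e<\theta_e\text{ as long as its head is active.}
\end{equation}

\emph{Step 1: failures spread slowly.} We claim that if an undamaged vertex $w$ fails at time $t$, then one of its neighbors has failed by time $t-\eta$.

Let $s$ be the first time at which the exit link $e$ of $w$ has density $\theta_e$. Its inflow is at most $6$, so $s\le t-\eta$. Suppose that all neighbors of $w$ are active at time $s$. By \eqref{quiet}, the three edges at $w$ split their inflow evenly throughout $[0,s]$. By Lemma~\ref{lem:link}(i), each cross link into $w$ then has outflow at most $p$ on $[0,s]$, and so $\fout_e(s)\le3p$. This contradicts \eqref{intact}.

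\emph{Step 2: the origin is informed.} Let the entry link of $a$ be intact, and let both ends of $a$ have failed by time $t$, where $t+15B\le t^*$. We claim that $\rho_a\ge\theta'_a$ on $[t+15B,t^*]$.

After time $t$, the cross links of $a$ have no outflow. Whenever $\rho_a<\theta_a'$, we have $\omega_a\ge1/4$, and hence
$$\fin_a\ge\frac{\lambda_0}{2}\cdot\frac1{4M}=\frac{1-\eps}{4}>\frac15 .$$
The entry link and the two cross links of $a$ hold a total mass of at most $3B$. So $\rho_a\ge\theta'_a$ at some time in $[t,t+15B]$. By \eqref{quiet}, the node $a$ has failed by that time, and $\rho_a$ cannot decrease afterwards.

\emph{Step 3: the firebreak holds.} Suppose that $\rho_a\ge\theta'_a$ on $[s,t^*]$, and let $w$ be an undamaged vertex within distance $k$ of an end of $a$. We claim that the failure time of $w$ does not lie in $(s+12B,t^*]$.

Each edge $b$ at $w$ is near $a$. From time $s$ on, it thus has $\omega_b\le1/4$, and $\fin_b\le1/2$ by \eqref{entry}. By Lemma~\ref{lem:link}(ii), its entry link has outflow at most $2/3$ from time $s+6B$ on, and its cross links have outflow at most $5/6$ from time $s+12B$ on. The exit link $e$ of $w$ then receives at most $5/2<3p$. By \eqref{intact}, its density decreases whenever it lies in $[\theta_e,\rmax_e)$, which proves the claim.

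\emph{Step 4: every vertex that has failed by time $t^*$ is within distance $k$ of a damaged vertex.} Suppose that $w_0$ fails at time $t\le t^*$ and that no vertex within distance $k$ of it is damaged. Applying Step~1 repeatedly gives a walk $w_0,w_1,\ldots,w_{k+1}$ in which $w_j$ has failed by time $t-j\eta$. Both ends of the edge $a=\{w_k,w_{k+1}\}$ have failed by time $t-k\eta$, and its entry link is intact because $w_k$ is undamaged. By Step~2, $\rho_a\ge\theta'_a$ on $[s,t^*]$, where $s:=t-k\eta+15B$. Since $k\eta>27B$, we have $t>s+12B$. This contradicts Step~3.

\emph{Step 5: few links are throttled.} Suppose that $\rho_a(t^*)>\theta_a$ and that the ends of $a$ are undamaged. By \eqref{quiet}, the node $a$ has failed. Its cross links are then jammed, so \eqref{quiet} shows that its ends have failed too. By Step~4, every edge $a$ with $\rho_a(t^*)>\theta_a$ therefore has an end within distance $k$ of a damaged vertex.

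If $\omega_b(t^*)<1$, then $b$ is near such an edge, and so $b$ has an end within distance $2k+1$ of a damaged vertex. A ball of radius $2k+1$ in a $3$-regular graph has at most $3\cdot2^{2k+1}$ vertices, and hence meets at most $18\cdot4^k$ edges. It follows that
$$M-Z(t^*)\le18\cdot4^k\cdot\frac{8\|\delta\|_1}{\eps}<\frac{\Delta}{4}=(1-p)M .$$
This contradicts $Z(t^*)=pM$. So the origin never fails, and $\gamma(\mc G,\rho^\circ)\ge\kappa\Delta$. \hfill$\square$

{\small
\begin{thebibliography}{9}

\bibitem{source}
G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks with cascading failures,'' arXiv:1205.0076, 2012.

\bibitem{partI}
G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks--Part I: Locally responsive policies and weak resilience,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~2, pp.~317--332, 2013.

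\bibitem{partII}
G.~Como, K.~Savla, D.~Acemoglu, M.~A. Dahleh, and E.~Frazzoli, ``Robust distributed routing in dynamical networks--Part II: Strong resilience, equilibrium selection and cascaded failures,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~2, pp.~333--348, 2013.

\bibitem{CLS}
G.~Como, E.~Lovisari, and K.~Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~2, no.~1, pp.~57--67, 2015.

\bibitem{SCD}
K.~Savla, G.~Como, and M.~A. Dahleh, ``Robust network routing under cascading failures,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~1, no.~1, pp.~53--66, 2014.

\bibitem{firefighter}
S.~Finbow and G.~MacGillivray, ``The firefighter problem: A survey of results, directions and questions,'' \emph{Australas. J. Combin.}, vol.~43, pp.~57--77, 2009.

\bibitem{Motter}
A.~E. Motter, ``Cascade control and defense in complex networks,'' \emph{Phys. Rev. Lett.}, vol.~93, 098701, 2004.

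\bibitem{YRD}
A.~Y. Yaz{\i}c{\i}o\u{g}lu, M.~Roozbehani, and M.~A. Dahleh, ``Resilience of locally routed network flows: More capacity is not always better,'' arXiv:1608.04155, 2016.

\bibitem{Bollobas}
B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, no.~3, pp.~241--244, 1988.

\end{thebibliography}
}

\end{document}
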